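\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hs}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=\Roman*.}

\title{When Greedy Training of Two-Class Kernel Dependence Networks\\ Reaches the Global Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kernel Dependence Network is trained by maximizing the Hilbert Schmidt Independence Criterion (HSIC) one layer at a time. Its known convergence guarantee uses other weights, together with bandwidths tuned to the data. We analyze the greedy maximizers themselves, for two classes, exact Gaussian features and unrestricted width. We assume that no nonempty proper subset of the samples has zero total label weight, which holds for the standard objective when the class sizes are coprime. With bandwidths fixed in advance, such as $\sigma_l=1/l$, greedy training converges to the global optimum unless some layer sends two differently labeled samples to exactly the same point. Mixing an arbitrarily small multiple of the identity into each layer removes this exception. With a polynomially small multiple and a fixed bandwidth of order $1/\sqrt{\log(1/\Delta)}$, where $\Delta$ is the distance between the classes, greedy training needs the same depth as the best end-to-end network, up to constants that depend on the label weights. We also show that exact collisions do occur, and that greedy layers of width one can fail without them.
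\end{abstract}

\section{Network Model}

Let $x_1,\dots,x_n\in\R^d$ have labels $y_i\in\{\pm1\}$, with class sizes $n_+,n_-\ge1$. Sample $i$ carries a weight $w_i$ of sign $y_i$, and the weights of the two classes sum to $\frac12$ and $-\frac12$. We write $w(S)=\sum_{i\in S}w_i$. The \emph{standard weights} are $1/(2n_+)$ and $-1/(2n_-)$. For these, the centered label kernel $\Gamma$ of Wu et al.~\cite{knet} is a positive multiple of $ww^T$.

Let $K(a,b)=e^{-|a-b|^2/2}$, with feature map $\psi$ and reproducing kernel Hilbert space $\F$. Up to a constant factor, the HSIC \cite{hsic} between the labels and a configuration $u=(u_1,\dots,u_n)$ is
\begin{equation}
\hs(u)=\sum_{i,j}w_iw_jK(u_i,u_j)=\Big\|\sum_iw_i\psi(u_i)\Big\|^2 .
\end{equation}
Its supremum is $\hs^*=\frac12$, and
\begin{equation}\label{eq:gap}
\hs^*-\hs(u)=\sum_{i,j}|w_iw_j|\,\big|K(u_i,u_j)-\one[y_i=y_j]\big| .
\end{equation}
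Approaching the optimum therefore means approaching the class indicator kernel.

\textbf{The greedy layer.} The network starts from any configuration $u^0$ in which differently labeled samples are distinct, such as the inputs or a linear image of them. Layer $l$ has a bandwidth $\sigma_l\le1$, and we put $\lambda_l=\sigma_l^{-2}$. It maps $u_i^{l-1}$ to $W_l^T\psi(u_i^{l-1})/\sigma_l$, where $W_l^TW_l=I$. The number of columns of $W_l$ is the \emph{width}, and it is free.

Let $\Pi$ be the projection onto the span of the differences $\psi(u^{l-1}_i)-\psi(u^{l-1}_j)$. The output distances depend only on the operator $M=\Pi W_lW_l^T\Pi$ on this span. Every $0\preceq M\preceq I$ occurs, with width $\operatorname{rank}M$, by the usual dilation \cite{halmos}. For each eigenpair $(\mu,e)$ with $\mu>0$, take the column $\sqrt\mu\,e+\sqrt{1-\mu}\,e'$, where the $e'$ are orthonormal and orthogonal to the span. A greedy layer is thus
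\begin{equation}\label{eq:greedy}
M_l\in\operatorname*{argmax}_{0\preceq M\preceq I}\hs\big(z(M)\big),\qquad z_i(M)=\sqrt{\lambda_l}\,M^{1/2}\Pi\psi(u_i^{l-1}).
\end{equation}
Our results hold for every choice among the maximizers.

\textbf{Leaks and ties.} We allow a \emph{leak} $0\le\theta_l\le\sigma_l^8$ and set
\begin{equation}
z^l=z(M_l),\qquad u^l=z\big((1-\theta_l)M_l+\theta_lI\big),\qquad \hs_l=\hs(u^l).
\end{equation}
The choice $\theta_l=0$ is plain greedy training. A \emph{collision} occurs at layer $l$ if $u^l_i=u^l_j$ for some $y_i\ne y_j$. Positive leaks, however small, rule out collisions.

We say that $w$ has \emph{no ties} if $w(S)\neq0$ for every nonempty proper subset $S$. The standard weights have no ties exactly when $\gcd(n_+,n_-)=1$. For other class sizes, an arbitrarily small generic reweighting removes all ties.

\textbf{What was known.} Wu et al.~\cite{knet} proved that some weights and bandwidths make $\hs_l$ increase to $\hs^*$. Their full paper \cite{closed} uses class sums as weights, chooses the bandwidths from the data, and shows that these weights are not stationary for the layer objective. The guarantees for the iterative spectral method (ISM) \cite{ism18,ism19} are local and concern one layer. These results leave open where the sequence in Eq.~\eqref{eq:greedy} goes.

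Other analyses of layer-wise training identify an ideal hidden representation \cite{duan}, use identity paths or weak learning conditions \cite{huang,belilovsky}, or assume a hierarchical data model \cite{daniely,ren}. The main objection to greedy training is that a layer may discard label information that later layers need \cite{infopro,sakamoto}. Recent self-supervised experiments find that width narrows the gap to backpropagation \cite{mansur}. Our model has no identity path when $\theta_l=0$, and we assume nothing about the geometry of the data.

\section{Convergence of the Greedy Sequence}

Our main result shows that, under a schedule chosen without seeing the data, an exact collision is the only way for greedy training to fail. Its proof is in Apps.~A--C.

\begin{theorem}\label{thm:main}
Let $w$ have no ties. Suppose that $\lambda_l$ is nondecreasing, that $\lambda_l/(l\log l)\to\infty$, and that $\lambda_{l+1}\le\lambda_l^2$ for large $l$. An example is $\sigma_l=1/l$. Then, for every $u^0$ and all leaks $0\le\theta_l\le\sigma_l^8$, exactly one of the following holds.
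\begin{enumerate}
\item A collision occurs at a finite layer.
\item $\hs_l\to\hs^*$, and $K(u_i^l,u_j^l)\to\one[y_i=y_j]$ for all $i,j$.
\end{enumerate}
In case II, $\hs^*-\hs_l\le e^{-c\lambda_l}+\lambda_l\theta_l$ for all large $l$, where $c>0$ depends only on $w$. If every $\theta_l$ is positive, case II holds.
\end{theorem}

Shrinking bandwidths alone do not give this conclusion. A layer can contract distances much faster than the bandwidth falls, and Thm.~\ref{thm:fail} shows that this happens at width one.

\textbf{On Depth.} How many layers does greed cost? With a polynomially small leak, the cost is a factor that does not depend on the positions of the samples. The bandwidth can stay fixed, far above the distance between the classes. The proof is in App.~C.

\begin{theorem}\label{thm:depth}
Let $w$ have no ties. There is a constant $C$, depending only on $w$, with the following property. Let $\Delta\le\frac12$ be the least distance between differently labeled points of $u^0$. Fix $\sigma_l=\sigma$ with $\sigma^{-2}\ge C\log(1/\Delta)$, and put $L^*=\log(1/\Delta)/\log(1/\sigma)$.
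\begin{enumerate}
\item Greedy training with leak $\theta_l=\sigma^8$ has $\hs_l\ge\hs^*-2\sigma^6$ for all $l\ge C(1+L^*)$.
\item Every network with bandwidth $\sigma$ and $\hs_l\ge\hs^*-\min_iw_i^2$ has $l\ge L^*$, however it is trained.
\end{enumerate}
\end{theorem}

\textbf{On the Spectral Width.} Why does a greedy layer keep information that it cannot yet use? Let $z=z(M)$ and $K_{ij}=K(z_i,z_j)$. The layer classifies by the sign of $h=\sum_jw_jK(\cdot,z_j)$. The gradient of Eq.~\eqref{eq:greedy} in $M$ is $\lambda_l\Q$, where $\Q$ is the ISM matrix. For $F\in\F$ with values $f_i=F(u_i^{l-1})$, its quadratic form is
\begin{equation}\label{eq:Q}
\Q(f)=-\frac12\sum_{i,j}w_iw_jK_{ij}(f_i-f_j)^2
=\Big\|\sum_iw_if_i\psi(z_i)\Big\|^2-\sum_iw_ih(z_i)f_i^2 .
\end{equation}
Call $M$ \emph{stationary} if it is the identity on the positive eigenspace of $\Q$ and zero on the negative eigenspace. This is the first-order condition for Eq.~\eqref{eq:greedy}. It holds at every maximizer, and at every ISM fixed point that keeps the eigenvectors with positive eigenvalue.

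The coefficient $w_ih(z_i)$ is proportional to the penalty $D_i$ of \cite{knet}. It is negative exactly when sample $i$ is misclassified, so the penalty rewards directions that single out mistakes. This has two direct consequences, proved in App.~D.

\begin{theorem}\label{thm:stationary}
Suppose that $u^{l-1}$ has no collision, and let $M$ be stationary. Ties are allowed.
\begin{enumerate}
\item The width is at least the number of distinct points $u_i^{l-1}$ with $y_ih(z_i)<0$.
\item If some $F\in\F$ of norm $R$ has $F(u_i^{l-1})=y_i$ for all $i$, then the mean similarity between the classes, $\bar K=4\sum_{y_i=1,\,y_j=-1}|w_iw_j|K_{ij}$, is at most $\exp(-2\lambda_l/R^2)$.
\end{enumerate}
\end{theorem}

Thm.~\ref{thm:main} rests on a quantitative form of part I. If training stalls at a positive value, the samples form two tight groups, and we measure the mistakes hidden in them by a number $\Psi$. Once $\Psi$ exceeds $e^{-c\lambda_l}$, maximizing HSIC amplifies it (Lemma~\ref{lem:grow}). Below that size, separating the two groups can matter more to the objective than the mistakes do. The second eigenvalue of $\Q$ nevertheless prevents $\Psi$ from falling by more than a power of $\lambda_l$ per layer (Lemma~\ref{lem:keep}). The threshold $e^{-c\lambda_l}$ falls faster, so the mistakes eventually surface.

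\section{Counterexamples and Scope}

Can case I occur, and is the free width needed? The answer to both questions is yes. The proof is in App.~E.

\begin{theorem}\label{thm:fail}
The following hold with standard weights and coprime class sizes.
\begin{enumerate}
\item For every $\sigma_1\le1$ and every integer $k\ge2$, there is a dataset of $2k+1$ samples at four locations in $\R^3$ on which plain greedy training has a collision at layer $1$. After it, every classifier misclassifies at least $k-1$ samples, whatever the later layers are.
\item Let $\sigma_l=1/l$ and $0\le\theta_l\le\min(\sigma_l^8,e^{-l^2})$, and restrict Eq.~\eqref{eq:greedy} to $\operatorname{rank}M\le1$. On a nonempty open set of three-point datasets, $\hs_l\to\hs^*/4$.
\end{enumerate}
\end{theorem}

By part I, no schedule fixed in advance makes plain greedy training succeed on every dataset. By part II, Thm.~\ref{thm:main} is false at width one.

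\textbf{Scope.} The results concern the training objective for two classes. They do not bound the test error or cover random Fourier features. Our constants grow very quickly with $n$. We assume exact maximization in Eq.~\eqref{eq:greedy} and do not claim that ISM achieves it. The proofs of Thms.~\ref{thm:main} and~\ref{thm:depth} use only that $M_l$ is stationary and is at least as good as every operator of rank at most two. We leave open whether Thm.~\ref{thm:main} extends to tied weights, more classes, or slower schedules.

\appendix

\section{Interpolation and Levels}

\textbf{Notation.} In Apps.~A--C, $w$ has no ties, $\lambda_l$ is nondecreasing, and $\gamma>0$ is the least $|w(S)|$ over nonempty proper $S$. The constants $c,C>0$ depend only on $w$ and may change from line to line. From Lemma~\ref{lem:flat} on, $\lambda_l$ exceeds such a constant, and $o(1)$ terms tend to zero as $\lambda_l\to\infty$, uniformly in the data.

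Only distances matter, so we place every configuration in $\R^n$. Since $\psi$ is $1$-Lipschitz, layer $l$ expands distances by at most $\sqrt{\lambda_l}$. Since $M_l\preceq(1-\theta_l)M_l+\theta_lI$, the configuration $z^l$ is the image of $u^l$ under a $1$-Lipschitz affine map. Moreover,
\begin{equation}\label{eq:leak}
0\le|u^l_i-u^l_j|^2-|z^l_i-z^l_j|^2\le2\lambda_l\theta_l\le2\lambda_l^{-3},
\qquad|\hs(u^l)-\hs(z^l)|\le\lambda_l\theta_l .
\end{equation}

For a configuration $x$ and a vector $f\in\R^n$, let $\|f\|_x$ be the least norm of an $F\in\F$ with $F(x_i)=f_i$ for all $i$. If $\|f\|_{u^l}^2+\|g\|_{u^l}^2\le\lambda_{l+1}$, then the planar configuration $(f_i,g_i)_i$ is feasible at layer $l+1$. Its HSIC is then at most $\hs(z^{l+1})$.

Let $|g|_n$ be the supremum of the absolute values of the derivatives of $g:\R^n\to\R$ of orders $0,\dots,n$. Differentiating the reproducing identity gives $|F|_n\le C\|F\|$. On $n$ points there is a converse, however close the points are.

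\begin{lemma}\label{lem:interp}
For every configuration $x$ and smooth $g$, we have $\|(g(x_i))_i\|_x\le C|g|_n$. In particular, if the points in $S$ are at distance at least $\epsilon\in(0,1]$ from all other points, then $\|\one_S\|_x\le C\epsilon^{-n}$.
\end{lemma}

\begin{proof}
Start with singletons and $r=1$. While two groups are closer than $2r$, merge them and multiply $r$ by $4$. This ends with $r\le4^n$ and with groups of diameter at most $r$, at mutual distance at least $2r$.

Fix a group and translate one of its points to the origin. The polynomial
\[
\ell(\xi)=\prod_{j\text{ outside the group}}\big(1-\langle\xi,x_j\rangle/|x_j|^2\big)
\]
has bounded coefficients, vanishes at the outside points, and is at least $2^{-n}$ on the ball $|\xi|\le r$. So $\tilde g=ge^{|\xi|^2/2}/\ell$ has derivatives up to order $n$ bounded by $C|g|_n$ on that ball.

List the points of the group as $a_0,\dots,a_m$. The Kergin polynomial \cite{kergin,micchelli}
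\[
p(\xi)=\sum_{k=0}^m\int D^k\tilde g(t_0a_0+\dots+t_ka_k)[\xi-a_0,\dots,\xi-a_{k-1}]\,dt
\]
agrees with $\tilde g$ at these points. Here the $k$th integral is over the standard simplex, of volume $1/k!$. The polynomial has degree less than $n$ and coefficients at most $C|g|_n$.

The function $\xi^\alpha e^{-|\xi|^2/2}$ has norm $\sqrt{\alpha!}$ in $\F$ \cite{shs}. Hence $p\ell e^{-|\xi|^2/2}$ has norm at most $C|g|_n$. It equals $g$ on the group and vanishes at the other points. Sum over the groups. For the last claim, mollify the indicator of the $\epsilon/2$-neighborhood of the points in $S$ at scale $\epsilon/4$.
\end{proof}

The \emph{$\epsilon$-clusters} of $x$ are the components of the graph that joins points closer than $\epsilon$. Let $v_\epsilon(x)$ be the total weight of the clusters of positive weight. Refining a partition cannot lower this total, so $v_\epsilon(z^l)\le v_\epsilon(u^l)$.

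\begin{lemma}\label{lem:cluster}
Let $0<\epsilon\le1$ and $v=v_\epsilon(x)$. Let $P$ be the union of the positive clusters and $N$ its complement.
\begin{enumerate}
\item $\hs(x)\le2v^2+2n\epsilon$. If $v>0$, then $1-K(x_i,x_j)$ within $P$ or within $N$, and $K(x_i,x_j)$ between them, are at most $\gamma^{-2}(2v^2-\hs(x)+4n\epsilon)$.
\item If $x=u^l$, then $\hs(z^{l+1})\ge2v^2-\exp(-c\epsilon^{2n}\lambda_{l+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move each point to a representative of its cluster. This changes $\hs$ and each kernel entry by at most $2n\epsilon$. The new value of $\hs$ is
\[
2v^2-\sum_{\text{same sign}}|w(A)w(B)|(1-K_{AB})-\sum_{\text{opposite signs}}|w(A)w(B)|K_{AB},
\]
with sums over ordered pairs of clusters. If $v>0$, every cluster is a proper subset and has $|w(A)|\ge\gamma$. This proves I.

For II, use the feasible configuration $D\one_P$ with $D=\sqrt{\lambda_{l+1}}/\|\one_P\|_x$. Its HSIC is $2v^2(1-e^{-D^2/2})$, and Lemma~\ref{lem:interp} bounds $D$ from below. The case $v=0$ is trivial.
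\end{proof}

\textbf{Levels.} Let $\mathcal V$ be the finite set of nonnegative values of $w(S)$. Let $3\eta$ be the least gap between the numbers $2v^2$ for $v\in\mathcal V$. The \emph{level} of layer $l$ is
\[
v(l)=\min\{v\in\mathcal V:\hs(z^l)\le2v^2+\eta\}.
\]
If $2n\epsilon\le\eta$, then Lemma~\ref{lem:cluster}.I gives $v(l)\le v_\epsilon(z^l)\le v_\epsilon(u^l)$. Part II with $\epsilon=\eta/(2n)$ now gives
\begin{equation}\label{eq:level}
\hs(z^{l+1})\ge2v(l)^2-e^{-c\lambda_{l+1}} .
\end{equation}
So the level is nondecreasing once $\lambda_l$ is large. Call layer $l$ \emph{flat at level $v$} if $v(l-1)=v(l)=v(l+1)=v$.

\begin{lemma}\label{lem:flat}
Let $l$ be flat at level $v$. If $v=0$, then $u^l$ has diameter at most $\lambda_l^{-c}$. If $v>0$, the samples split into groups $P,N$ with $w(P)=v=-w(N)$. In both $z^l$ and $u^l$, these groups have diameter at most $\lambda_l^{-c}$, and the kernel entries between them are $o(1)$.
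\end{lemma}

\begin{proof}
Take $\epsilon=\lambda_l^{-1/(4n)}$. If $v_\epsilon(u^l)>v$, then Lemma~\ref{lem:cluster}.II gives $v(l+1)>v$. Hence $v_\epsilon(z^l)=v_\epsilon(u^l)=v$. If $v=0$, there is only one cluster, because $w$ has no ties. If $v>0$, apply Lemma~\ref{lem:cluster}.I to $z^l$, using $\hs(z^l)\ge2v^2-e^{-c\lambda_l}$. Eq.~\eqref{eq:leak} transfers the conclusion to $u^l$.
\end{proof}

\section{Hidden Mistakes}

At a flat layer of level $v>0$, put
\[
E_Pf=\sum_{i\in P}w_if_i,\qquad E_Nf=-\sum_{i\in N}w_if_i,\qquad E=E_P+E_N .
\]
Both $E_P$ and $E_N$ have total mass $v$. A sample in the wrong group has negative mass. Products of vectors are taken entrywise. For $x\in\{z^l,u^l\}$, define
\[
\Psi(x)=\max_{\|F\|\le1}\big(-E[F(x)^2]\big)\in[0,1].
\]
Thus $E[f^2]\ge-\Psi(x)\|f\|_x^2$. Treating a functional that is nearly nonnegative on squares as an expectation is an idea from sum-of-squares proofs \cite{sos}. Since $z^l$ is a $1$-Lipschitz affine image of $u^l$, Lemma~\ref{lem:interp} gives
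\begin{equation}\label{eq:zu}
\Psi(z^l)\le C\Psi(u^l).
\end{equation}

Let $\delta(x)$ be the larger of the two group diameters, and fix $a\in P$ and $b\in N$. Any $F$ with $\|F\|\le1$ is $1$-Lipschitz and bounded by $1$. So $E[F(x)^2]=vF(x_a)^2+vF(x_b)^2+O(\delta(x))$. It follows that a maximizing $F$ satisfies
\begin{equation}\label{eq:small}
\Psi(x)\le C\delta(x),\qquad \max_iF(x_i)^2\le C\delta(x).
\end{equation}

\begin{lemma}\label{lem:static}
Let $l$ be flat at level $v>0$, and let $x\in\{z^l,u^l\}$.
\begin{enumerate}
\item If $S$ lies in one group, $E\one_S<0$, and its points are at distance at least $\epsilon\in(0,1]$ from all others, then $\Psi(x)\ge c\epsilon^{2n}$.
\item $c\,\delta(x)^2\le2v^2-\hs(x)+C\Psi(x)^{1/(2n)}$.
\item $\hs(x)-2v^2\le C\Psi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(x)$ and $\delta=\delta(x)$. Part I follows from $E\one_S\le-\gamma$ and Lemma~\ref{lem:interp}.

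For II, let $c$ be the constant of I and take $\epsilon\le1$ with $c\epsilon^{2n}>\Psi$. Eq.~\eqref{eq:small} makes this possible. By I, every $\epsilon$-cluster in $P$ is positive and every one in $N$ is negative. Apply Lemma~\ref{lem:cluster}.I, and let $\epsilon$ decrease to $(\Psi/c)^{1/(2n)}$.

For III, we may assume $\hs(x)>2v^2$. Then II gives $\delta^{4n}\le C\Psi$. Put $m_P=E_P\psi(x)$ and $m_N=E_N\psi(x)$, so that $\hs(x)=\|m_P-m_N\|^2$. Since $\|\psi(x_i)\|=1$,
\[
\|m_P\|^2=v^2-v\,E_P\|\psi(x)-m_P/v\|^2 .
\]
Expand the last norm in an orthonormal basis of the span of the features. This gives at most $n$ squares of vectors of the form $(F(x)-\text{const})\one_P$. Each has norm at most $C$ by Lemma~\ref{lem:interp}. Hence $\|m_P\|^2\le v^2+C\Psi$, and the same holds for $m_N$.

Let $D=|x_a-x_b|$. If $D\delta$ is below a small constant, then $\langle m_P,m_N\rangle=e^{-D^2/2}(v^2+O(D\delta))\ge0$. Otherwise $|\langle m_P,m_N\rangle|\le e^{-c/\delta^2}\le C\delta^{4n}\le C\Psi$.
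\end{proof}

\begin{lemma}[Amplification]\label{lem:grow}
Let $l$ and $l+1$ be flat at level $v$. Then
\[
\Psi(u^{l+1})\ge\lambda_l^c\,\Psi(u^l)-e^{-c\lambda_{l+1}}\quad\text{if }v>0,
\qquad
\hs(u^{l+1})\ge\lambda_l^c\,\hs(u^l)\quad\text{if }v=0 .
\]
\end{lemma}

\begin{proof}
Let $A=\lambda_l^{c_0}$ for a sufficiently small constant $c_0>0$.

Suppose $v>0$, and let $F$ attain $\Psi(u^l)$. By Eq.~\eqref{eq:small} and Lemma~\ref{lem:flat}, $|AF(u^l_i)|\le\frac12$ for all $i$. Fix a smooth, compactly supported $\Theta$ with $e^{-\Theta(t)^2/2}=1-t^2$ for $|t|\le\frac12$. On that interval, take $\Theta(t)=t\sqrt{-2\log(1-t^2)/t^2}$. By Lemma~\ref{lem:interp}, the vector $g_i=\Theta(AF(u^l_i))$ has norm at most $CA^n\le\sqrt{\lambda_{l+1}/2}$. So the planar configuration $(D\one_P,g)$ is feasible with $D=c\sqrt{\lambda_{l+1}}$.

In this configuration, pairing $m_P$ with the unit vector $\psi(D,0)$ gives
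\[
\|m_P\|^2\ge\big(v-A^2E_P[F(u^l)^2]\big)^2\ge v^2-2vA^2E_P[F(u^l)^2].
\]
Pairing $m_N$ with $\psi(0,0)$ gives the same bound for $N$. The cross term is at most $e^{-D^2/2}$ in absolute value. Therefore
\[
\hs(z^{l+1})\ge2v^2+2vA^2\Psi(u^l)-e^{-c\lambda_{l+1}} .
\]
Now apply Lemma~\ref{lem:static}.III and Eq.~\eqref{eq:zu} at layer $l+1$.

Suppose $v=0$. Choose a unit $F$ with $\sum_iw_iF(u_i^l)=\sqrt{\hs(u^l)}$. Fix a smooth, compactly supported $\Theta$ with $e^{-(\Theta(t)-1)^2/2}=e^{-1/2}+t$ for $|t|\le\frac14$. The configuration $g_i=\Theta\big(AF(u_i^l)-AF(u_1^l)\big)$ is feasible, and the arguments of $\Theta$ are $o(1)$ by Lemma~\ref{lem:flat}. Pairing $\sum_iw_i\psi(g_i)$ with $\psi(1)$ gives $\hs(z^{l+1})\ge A^2\hs(u^l)$. Finally, $\hs(z^{l+1})\le C\hs(u^{l+1})$, because Lemma~\ref{lem:interp} gives $\|G(z^{l+1})\|_{u^{l+1}}\le C$ for every unit $G\in\F$.
\end{proof}

The next lemma has no additive error, so it applies however small $\Psi$ is.

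\begin{lemma}[Retention]\label{lem:keep}
Let $l$ and $l+1$ be flat at level $v>0$ with the same groups. If $\delta(z^{l+1})\le1/\lambda_{l+1}$, then
\[
\Psi(u^{l+1})\ge\lambda_{l+1}^{-C}\,\Psi(u^l).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{l+1}$, $z=z^{l+1}$, $\Psi=\Psi(u^l)$ and $\Psi'=\Psi(u^{l+1})$. Assume $\Psi>0$. Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $\Q$ at $M_{l+1}$, as an operator on $\F$. We bound them from below using $\Psi$ and from above using $\Psi'$.

\emph{Step 1: smooth multipliers.} Call a vector \emph{tame} for a configuration $x$ if it equals $(g(x_i))_i$ with $|g|_n\le\lambda^C$. Sums and products of boundedly many tame vectors are tame. By Lemma~\ref{lem:interp}, a tame vector has norm at most $\lambda^C$. By the chain rule, a vector that is tame for $z$ is tame for both $u^l$ and $u^{l+1}$.

Put $h_P=E_PK(\cdot,z)$ and $h_N=E_NK(\cdot,z)$, so that $h=h_P-h_N$. Recall that $|z_a-z_b|\le\sqrt{2\lambda}$ and $\delta(z)\le1/\lambda$. On the ball of radius $\lambda^{-1/2}$ around $z_a$, we therefore have
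\[
h_P=v+o(1),\qquad h_N=(v+o(1))K(\cdot,z_b)=o(1),
\]
and the $k$th derivatives of $h_N/h_N(z_a)$ are $O(\lambda^{k/2})$ for $0\le k\le n$. The symmetric statements hold around $z_b$. Define
\[
s_i=\sqrt{|h(z_i)|},\qquad
\rho_i=\begin{cases}h_N(z_i)/h_N(z_a),&i\in P,\\ h_P(z_i)/h_P(z_b),&i\in N.\end{cases}
\]
Then $s_i^2=v+o(1)$ and $\rho_i=1+o(1)$. Cutting off outside the two balls shows that $\one_P$, $\one_N$, $s$, $1/s$ and $\rho$ are tame for $z$.

Eq.~\eqref{eq:Q} and its bilinear form give
\begin{align}
\Q(f)&=\big\|E_P[f\psi(z)]-E_N[f\psi(z)]\big\|^2-E[s^2f^2],\label{eq:Qs}\\
\Q(f,\one_P)&=E_P[fh_N(z)]-E_N[fh_P(z)].\notag
\end{align}
In particular, $\kappa:=\Q(\one_P)=E_Ph_N(z)$ is positive. Call $f$ \emph{centered} if $E_P[\rho f]=E_N[\rho f]=0$. A centered $f$ has $\Q(f,\one_P)=0$.

\emph{Step 2: lower bounds.} Let $F$ attain $\Psi$, and put $f^0=F(u^l)$. On $P$, define
\[
f=\frac{f^0}{s}-\alpha\frac{\rho}{s^2},\qquad \alpha=\frac{E_P[\rho f^0/s]}{E_P[\rho^2/s^2]},
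\]
and define $f$ on $N$ in the same way. The denominator is $1+o(1)$, so $|\alpha|\le C$. The vector $f$ is centered and tame for $u^l$. Also,
\[
E_P[s^2f^2]=E_P[(f^0)^2]-\alpha^2E_P[\rho^2/s^2]\le E_P[(f^0)^2],
\]
and likewise on $N$. Eq.~\eqref{eq:Qs} gives $\Q(f)\ge\Psi$. Hence $\Q(t_1f+t_2\one_P)\ge t_1^2\Psi+t_2^2\kappa$ for all real $t_1,t_2$. By the min-max principle,
\begin{equation}\label{eq:lower}
\mu_1\ge\lambda^{-C}\Psi,\qquad\mu_2\ge\lambda^{-C}\min(\Psi,\kappa)>0 .
\end{equation}

\emph{Step 3: upper bounds.} Let $G$ be a unit vector in the positive eigenspace of $\Q$. Stationarity gives $M_{l+1}G=G$. So $g_i=G(u^l_i)$ is an affine function of $z_i$ with slope at most $\lambda^{-1/2}$, and $|g_i|\le1$. In particular, $g$ is tame for $z$.

Write $g=\beta_P\one_P+\beta_N\one_N+g^0$ with $g^0$ centered. The coefficients $\beta_P,\beta_N$ are linear in $G$ and bounded by $C$. Since $\Q$ annihilates constants,
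\[
\Q(g)=(\beta_P-\beta_N)^2\kappa+\Q(g^0).
\]

Let $B_P=\|E_P[g^0\psi(z)]\|\le C$, and choose a unit $J\in\F$ with $E_P[g^0J(z)]=B_P$. The vector $\chi=\one_P\,(J(z)-J(z_a)\rho)/s$ is tame for $z$ and has entries $o(1)$. Because $g^0$ is centered, $E_P[sg^0\chi]=B_P$. The vector $\one_P\,sg^0-2B_P\chi$ is tame for $u^{l+1}$, so
\[
-\lambda^C\Psi'\le E_P\big[(sg^0-2B_P\chi)^2\big]
=E_P[(sg^0)^2]-(4-o(1))B_P^2 .
\]
The same holds on $N$. By Eq.~\eqref{eq:Qs},
\[
\Q(g^0)\le2B_P^2+2B_N^2-E[(sg^0)^2]\le\lambda^C\Psi' .
\]
Apply this first to a top eigenvector. Then apply it to a unit vector with $\beta_P=\beta_N$ in the span of the top two eigenvectors. We obtain
\begin{equation}\label{eq:upper}
\mu_1\le C_0\kappa+\lambda^C\Psi',\qquad\mu_2\le\lambda^C\Psi',
\end{equation}
for a constant $C_0$.

\emph{Step 4: conclusion.} If $C_0\kappa\le\mu_1/2$, the two bounds on $\mu_1$ in Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} prove the lemma. Otherwise $\kappa\ge\lambda^{-C}\Psi$, and the two bounds on $\mu_2$ prove it.
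\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:depth}}

Let $\Delta_l$ be the minimum of $1$ and the least distance between differently labeled points of $u^l$. At a flat layer of level $v$,
\begin{equation}\label{eq:seed}
\Psi(u^l)\ge c\Delta_l^{2n}\quad\text{if }0<v<\tfrac12,
\qquad\hs(u^l)\ge c\Delta_l^{2n}\quad\text{if }v=0 .
\end{equation}
In the first case some group contains samples of the wrong label, and we apply Lemma~\ref{lem:static}.I to them. In the second, the positive class $S$ satisfies $\frac12=w(S)\le\|\one_S\|_{u^l}\sqrt{\hs(u^l)}$, and we apply Lemma~\ref{lem:interp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A collision persists in all later layers. By Eq.~\eqref{eq:gap}, cases I and II exclude each other. Assume that no collision occurs, so that $\Delta_l>0$ for all $l$.

The level is eventually nondecreasing and takes finitely many values. So all late layers are flat at one level $v$. If $v=0$, then Lemma~\ref{lem:grow} and Eq.~\eqref{eq:seed} make $\hs(u^l)$ unbounded, which is impossible.

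Suppose $0<v<\frac12$, and write $\Psi_l=\Psi(u^l)$. For large $l$, Lemma~\ref{lem:grow} gives $\Psi_l\le\frac12(\Psi_{l+1}+e^{-c\lambda_{l+1}})$. Iterating and using $\Psi_j\le1$, we get
\begin{equation}\label{eq:tiny}
\Psi_l\le e^{-c\lambda_{l+1}} .
\end{equation}
Lemma~\ref{lem:static}.II, with Eqs.~\eqref{eq:level} and~\eqref{eq:zu}, now gives $\delta(z^l)\le e^{-c\lambda_l}$. By Eq.~\eqref{eq:leak}, $\delta(u^l)\le2\lambda_l^{-3/2}$. The next layer expands distances by at most $\sqrt{\lambda_{l+1}}\le\lambda_l$, so it cannot split either group. The groups are therefore the same in all late layers.

Lemma~\ref{lem:keep} then applies from some layer $L$ on. With Eq.~\eqref{eq:tiny}, it gives
\[
\lambda_l^{-Cl}\,\Psi_L\le\Psi_l\le e^{-c\lambda_l}\qquad\text{for all }l\ge L .
\]
Since $\lambda_l/(l\log l)\to\infty$, we have $l\log\lambda_l=o(\lambda_l)$. Hence $\Psi_L=0$, which contradicts Eq.~\eqref{eq:seed}.

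So $v=\frac12$. Eqs.~\eqref{eq:level} and~\eqref{eq:leak} give the stated rate, and Eq.~\eqref{eq:gap} gives the convergence of the kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Put $\lambda=\sigma^{-2}$ and $T=1+\log(1/\Delta)/\log\lambda$. The leak gives
\[
|u_i^l-u_j^l|\ge\lambda^{-3/2}\|\psi(u^{l-1}_i)-\psi(u^{l-1}_j)\|,
\]
so $\Delta_l\ge\lambda^{-T-2l}$. At a flat layer of level below $\frac12$, the quantity in Eq.~\eqref{eq:seed} is thus at least $\lambda^{-C_1(T+l)}$.

Suppose that this bound exceeds the error $e^{-c\lambda}$ in Lemma~\ref{lem:grow}. The quantity then grows by a factor $\lambda^{c/2}$ at each further flat layer, and it never exceeds $1$. So if the level is below $\frac12$ at layer $l$, it rises by layer $C_2(T+l)$. There are at most $2^n$ levels, so the level equals $\frac12$ by layer $C_3T$.

The constants $C_1,C_2,C_3$ depend only on $w$. The supposition holds for all $l\le C_3T$ once
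\[
C_1(1+C_3)\big(\log\lambda+\log(1/\Delta)\big)\le c\lambda .
\]
This follows from $\lambda\ge C\log(1/\Delta)$ when $C$ is large. Eqs.~\eqref{eq:level} and~\eqref{eq:leak} now give part I.

For part II, Eq.~\eqref{eq:gap} forces $K(u_i^l,u_j^l)\le\frac12$ for every differently labeled pair. Hence $1\le|u_i^l-u_j^l|\le\sigma^{-l}\Delta$ for the pair that was closest in $u^0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stationary}}

Gaussian features at distinct points are linearly independent, so a function in $\F$ can take any values on them. By Eq.~\eqref{eq:Q}, $\Q(f)>0$ for every nonzero $f$ supported on the misclassified points. Thus $\Q$ has at least that many positive eigenvalues. Since $M$ is the identity on their eigenspace, part I follows.

For part II, stationarity gives $\operatorname{Tr}(\Q M)=\operatorname{Tr}\Q_+$, where $\Q_+$ is the positive part of $\Q$. Eq.~\eqref{eq:Q} gives $\Q(y)=\bar K$. Hence
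\[
\frac{\bar K}{R^2}\le\operatorname{Tr}(\Q M)
=-\frac1{\lambda_l}\sum_{i,j}w_iw_jK_{ij}\log\frac1{K_{ij}}
\le\frac1{2\lambda_l}\bar K\log\frac1{\bar K}.
\]
The last step drops the pairs with equal labels and applies Jensen's inequality to $t\log(1/t)$. Divide by $\bar K>0$. \qed

\section{Proof of Theorem~\ref{thm:fail}}

\textbf{Part I.} Place one positive sample at $a$ and $k-1$ at $b'$. Place one negative sample at $e$ and $k$ at $b$. Put
\[
p=\frac1{2k},\qquad q=\frac1{2(k+1)},\qquad\omega=p-q>0,\qquad m=\frac{k-1}{2k}.
\]
The locations $a,e,b,b'$ have total weights $p,\,-q,\,-(m+\omega),\,m$.

\emph{A three-point problem.} First let $b'=b$, so that this point has weight $-\omega$. Then
\[
\Q(f)=p\omega K_{ab}(f_a-f_b)^2+pqK_{ae}(f_a-f_e)^2-\omega qK_{be}(f_b-f_e)^2 .
\]
By the Cauchy--Schwarz inequality, this is positive for nonconstant $f$ whenever
\[
q/K_{ab}+\omega/K_{ae}<p/K_{be}.
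\]
Fix $a\ne e$ and let $b\to a$, with the three points not collinear. The objective tends to $2q^2(1-K_{ae})$, uniformly in $M$. At every maximizer, therefore, $K_{ab}\to1$, and $K_{ae}$ and $K_{be}$ tend to a common value $r\in(0,1)$. Since $q+\omega/r<p/r$, we have $\Q\succ0$ at every maximizer once $b$ is close to $a$. So $M=I$ is the unique maximizer. Also, $h(z_b)\to q(1-r)>0$. Fix a point $b$ with both properties.

\emph{Splitting the point.} Let $r_a,r_e,r_b\in\R^2$ be an isometric copy of the three features. For $s>0$, consider the four points
\[
(r_a,0),\qquad(r_e,0),\qquad(r_b,sm),\qquad(r_b,s(m+\omega))
\]
in $\R^3$. For small $s$, they are isometric to the Gaussian features of four points $a,e,b,b'\in\R^3$. Indeed, a squared feature distance $t$ requires a squared input distance $-2\log(1-t/2)$. By polarization, these distances prescribe a Gram matrix for $a-b$, $e-b$ and $(b'-b)/s$. As $s\to0$, this matrix tends to the direct sum of the original triangle's Gram matrix and $\omega^2$, which is positive definite.

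Let $M^*$ be the projection onto the first two coordinates. It merges $b$ and $b'$. Let $\nu=(0,0,m,m+\omega)$ be the last coordinate divided by $s$. Then $\sum_iw_i\nu_i=0$ and $\sum_iw_i\nu_i^2=m\omega(m+\omega)$. By Eq.~\eqref{eq:Q}, the matrix $\Q$ at $M^*$ is block diagonal. Its first block is the positive definite matrix found above, and its last entry is $-s^2h(z_b)m\omega(m+\omega)<0$.

Write a maximizer as
\[
M=\begin{pmatrix}I-X&\xi\\ \xi^T&\mu\end{pmatrix}.
\]
The constraints give $X\succeq0$, $0\le\mu\le1$ and $|\xi|^2\le\operatorname{Tr}X$. Uniqueness in the three-point problem gives $X\to0$ as $s\to0$. The squared output distances under $M$ and $M^*$ differ by $O(\operatorname{Tr}X+s|\xi|+s^2\mu)$. A Taylor expansion, with constants independent of $s$, yields
\[
0\le\hs(z(M))-\hs(z(M^*))\le-c(\operatorname{Tr}X+s^2\mu)+C\big((\operatorname{Tr}X)^2+s^2\operatorname{Tr}X+s^4\mu^2\big).
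\]
For small $s$ this forces $M=M^*$. So $k-1$ positive samples and $k$ negative samples are mapped to one point.

\textbf{Part II.} Take a positive sample $a$ and negative samples $b,e$, with $1<|a-e|<2$ and $|a-b|$ small and positive. Put $\delta_l=|u^l_a-u^l_b|$ and $D_l=|u^l_a-u^l_e|$.

At layer $l+1$, put $\lambda=(l+1)^2$ and write $\psi(u_a^l)-\psi(u_e^l)=\beta t_0$, with $\|t_0\|=1$ and $\beta^2=2(1-e^{-D_l^2/2})$. For $M=tt^T$ with $\|t\|\le1$, the objective is within $\sqrt\lambda\,\delta_l$ of
\[
\tfrac18\big(1-\exp(-\lambda\beta^2\langle t,t_0\rangle^2/2)\big).
\]
Comparing a maximizer $t$ with $t_0$ gives
\begin{equation}\label{eq:pin}
\|t-\langle t,t_0\rangle t_0\|^2\le1-\langle t,t_0\rangle^2\le32\,e^{\lambda}\delta_l/\beta^2 .
\end{equation}

When $\delta_0=0$, we have $D_l^2=2l^2(1-e^{-D_{l-1}^2/2})$, so $D_l/l\to\sqrt2$ uniformly for $D_0\in[1,2]$. Fix a large $l_0$. By Eq.~\eqref{eq:pin}, if $\delta_0$ is small enough, then at $l=l_0$
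\begin{equation}\label{eq:ind}
D_l\ge l,\qquad\delta_l\le e^{-3(l+1)^2}.
\end{equation}

Suppose that Eq.~\eqref{eq:ind} holds at some $l\ge l_0$. Then $D_{l+1}^2\ge\lambda\beta^2\langle t,t_0\rangle^2\ge\lambda$. Moreover,
\[
\beta\,|\langle t_0,\psi(u_a^l)-\psi(u_b^l)\rangle|
=|1-K(u^l_a,u^l_b)-K(u^l_a,u^l_e)+K(u^l_b,u^l_e)|
\le\tfrac12\delta_l^2+e^{-l^2/4}\delta_l .
\]
Adding the contributions of Eq.~\eqref{eq:pin} and of the leak gives $\delta_{l+1}\le Cl\,e^{-l^2/4}\delta_l\le e^{-3(l+2)^2}$. So Eq.~\eqref{eq:ind} holds for all $l\ge l_0$, and $\hs_l\to\frac18=\hs^*/4$. \qed

\end{document}
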